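# A randomized secant method and the matrix-vector complexity of box-constrained optimization with nonnegative matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** We develop a randomized least-change secant method for an arbitrary real matrix $A$ with $n$ columns. From $O(\delta^{-2}\log^3 2n)$ products with $A$ and $A^{\mathsf T}$, it computes with high probability a matrix $B$ with $\|A-B\|\le\delta\,\||A|\|$ in the spectral norm, where $|A|$ is the entrywise absolute value. For a nonnegative matrix this is a relative error bound, with no assumption on rank or sparsity. As a consequence, the objective error in a box-constrained least squares problem with a nonnegative matrix and Hessian condition number $\kappa$ can be halved with $O(\kappa^{1/3}\log 2n)$ products. For a strictly convex quadratic program with a nonnegative Hessian, $O(\kappa^{2/5}\log^{3/5}2n)$ Hessian products suffice. For penalized Poisson likelihood problems on a bounded box where the mean counts are positive, the dependence on the tolerance is $\epsilon^{-1/3}$. We prove that all these exponents are optimal, and that the optimal deterministic exponent for each of the three optimization problems is $1/2$. The results count matrix-vector products only: auxiliary convex problems with explicit data are solved exactly, and no gain in running time is claimed.

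**Keywords** Secant methods · Box constraints · Nonnegative matrices · Matrix-vector complexity · Conditioning · PET · Lower bounds

**Mathematics Subject Classification (2020)** 90C25 · 90C53 · 90C60 · 65Y20

## 1 Introduction

This paper concerns the two convex problems

$$\min\{f(x):=F(Ax)+P(x):x\in\Omega\},\tag{1.1}$$

$$\min\{f(x):=\tfrac12x^{\mathsf T}Qx+P(x):x\in\Omega\},\tag{1.2}$$

on a box $\Omega=\{x\in\mathbb R^n:l\le x\le u\}$, where $l<u$ and infinite bounds are allowed. The function $F:\mathbb R^m\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $P$ is convex and continuous on $\Omega$, and $Q$ is symmetric positive semidefinite.

The functions $F$ and $P$ are known. The matrix is available only through *products*, that is, evaluations of $Aw$, $A^{\mathsf T}w$ or $Qw$ at vectors chosen by the algorithm. The cost of an algorithm is its number of products. All other computation is exact and is not counted.

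Our method first builds an approximation to the matrix. Starting from $B_0=0$, it sets

$$B_{k+1}=B_k+\gamma(C_k-B_k),\tag{1.3}$$

where $\gamma$ is a damping parameter and $C_k$ solves

$$\min\{\|C-B_k\|_p+\delta_k\|C\|_{\rm abs}:CS_k=AS_k\}.\tag{1.4}$$

Here $\|\cdot\|_p$ is a Schatten norm with $p$ of order $\log n$, and $\|C\|_{\rm abs}$ is the spectral norm of the matrix with entries $|C_{ij}|$. The columns of $S_k$ are random vectors to which a few power iterations with the error $A-B_k$ have been applied. We call (1.3)–(1.4) the absolute-norm secant method (ANS). Note that

$$\|A\|\le\|A\|_{\rm abs}\le\|A\|_F,\qquad\text{and}\qquad\|A\|_{\rm abs}=\|A\|\ \text{ if }A\ge0.\tag{1.5}$$

The motivation comes from the work of Hager, Mair and Zhang [13] on positron emission tomography (PET). With a background term $r\ge0$ included, the objective is

$$f(x)=\sum_{j=1}^m\big([Ax+r]_j-b_j\log[Ax+r]_j\big)+P(x),\tag{1.6}$$

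where $A\ge0$ and $b\ge0$. The Hessian is large and dense, so they replace it in the affine-scaling Newton equation by a multiple of the identity, fitted to a secant condition as in [3]. In their experiments the resulting method is insensitive to conditioning, although a conjugate gradient method eventually overtakes it.

This raises two questions. How much of such a matrix can be learned from a number of secant conditions that hardly depends on the dimension? And how insensitive to conditioning can any method be on such problems?

For general matrices, the conjugate gradient method and accelerated gradient methods [22] need on the order of $\sqrt\kappa$ products, where $\kappa$ is the condition number of the Hessian. This is optimal for deterministic methods [21]. With access to Hessian products, it is also optimal up to logarithms for randomized methods [4]. We show that the answer is different for nonnegative matrices.

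Our main result, Theorem 4.1, is that ANS attains $\|A-B\|\le\delta\|A\|_{\rm abs}$ with high probability after $O(\delta^{-2}\log^32n)$ products. With the lower bounds of Sect. 8, it gives the following worst-case product counts for nonnegative matrices of large dimension. Factors logarithmic in $n$, $\kappa$, $1/\delta$ and $1/\epsilon$ are omitted.

| Task | Deterministic | Randomized |
|---|---|---|
| Approximate a square $A$ to relative spectral error $\delta<1/2$ | $n$ | $\delta^{-2}$ |
| Halve the error in box-constrained least squares | $\kappa^{1/2}$ | $\kappa^{1/3}$ |
| Halve the error in a box-constrained quadratic program | $\kappa^{1/2}$ | $\kappa^{2/5}$ |
| Minimize (1.6) within $\epsilon\sum_jb_j$ on a box with $0<l<u\le3l$ | $\epsilon^{-1/2}$ | $\epsilon^{-1/3}$ |

Recovery of a matrix from products is well understood when the matrix is nearly of low rank [14] or is sparse [1,7]. Low-rank approximation gives spectral error $\delta\|A\|_F$ from about $\delta^{-2}$ products. Liu et al. [18] use this kind of deflation to obtain the exponents $1/3$ and $2/5$ for quadratics when the *trace* or the *Frobenius norm* of the Hessian is bounded. Karmarkar, O'Carroll and Sidford [16] learn a low-rank model to reduce the number of products in matrix games. The idea of trading products between learning and optimization is taken from this line of work. However, $\|A\|_F$ can be as large as $\sqrt n\,\|A\|$, even for a nonnegative matrix, so these bounds do not improve on $\sqrt\kappa$ uniformly in the dimension. Theorem 4.1 replaces the Frobenius norm by the smaller norm in (1.5).

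The closest precedent known to us for spectral recovery without low rank is due to Jambulapati et al. [15]. They use matrix multiplicative weights to recover nonnegative combinations of known positive semidefinite matrices, such as graph Laplacians, from polylogarithmically many products at fixed accuracy. Our theorem applies to every matrix and has the optimal power of $\delta$, which is what determines the exponents in the table.

Nonnegativity has also been used to remove data-dependent constants from complexity bounds. Examples are the $O(\log n/k)$ rate of the EM algorithm [25] and the scale-invariant $O(\epsilon^{-1/2})$ least squares method of [11]; see [10] for linear programs. Our bounds are of a different kind. They retain the usual problem constants and lower the exponent.

The rest of the paper proceeds as follows. Section 2 states ANS, Sect. 3 establishes two properties of the update, and Sect. 4 proves the approximation theorem. Global complexity bounds for (1.1) and (1.2) are derived in Sect. 5. Section 6 gives a local result for general smooth objectives, and Sect. 7 treats PET. The lower bounds are proved in Sect. 8.

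**Notation** We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. For a matrix, $\|\cdot\|_p$ is the $\ell_p$ norm of its singular values. Inequalities and absolute values are entrywise, and $\succeq$ is the semidefinite order. Since the spectral norm is monotone on nonnegative matrices, $\|\cdot\|_{\rm abs}$ is a norm. The vector of ones is $\mathbf 1$, the entrywise product is $\circ$, and the optimal value is $f^*$. Throughout,

$$\Lambda=\log(2n).$$

"With high probability" means with probability at least $1-(2n)^{-100}$. The constants in $O(\cdot)$ are absolute.

## 2 The secant method

The method is shown in Fig. 1. Its only input, apart from access to $A$, is a tolerance $\delta\in(0,1]$.

> Set $q=\lceil\Lambda/2\rceil$, $p=4q+2$, $\gamma=1/(32p)$, $B_0=0$, $\delta_0=2$, $k=0$.
>
> While $\delta_k>\delta$
>
> 1. Set $\theta_k=\delta_k/32$ and $s_k=1+\lceil8\Lambda/\theta_k^2\rceil$. Draw an $n\times s_k$ matrix $G_k$ with independent standard normal entries.
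> 2. With $E_k=A-B_k$, compute $S_k=(E_k^{\mathsf T}E_k)^qG_k$ and $AS_k$.
> 3. Let $C_k$ be the solution of (1.4) with least Frobenius norm.
> 4. Define $B_{k+1}$ by (1.3), set $\delta_{k+1}=\delta_k\sqrt{1-\gamma}$, and increase $k$ by one.
>
> End. Return $B=B_k$.

**Fig. 1** The absolute-norm secant method

Since $B_k$ is known, multiplication by $E_k$ or $E_k^{\mathsf T}$ costs one product. Iteration $k$ therefore uses $(2q+1)s_k$ products. Problem (1.4) is a convex program with explicit data, and it is feasible because $C=A$ satisfies its constraint. Since $\Lambda\ge\log2$, the parameters satisfy

$$n^{1/p}\le2\qquad\text{and}\qquad p\le11\Lambda.\tag{2.1}$$

The two terms of (1.4) have different roles. The second makes $C_k$ accurate on the whole distribution from which the columns of $S_k$ were drawn, even when that distribution has rank far above $s_k$. The first keeps $C_k$ from introducing a large error in other directions.

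## 3 Properties of the update

We use two published results. The first is Gordon's inequality [12]; see also [6, Theorem 3.2]. Let $T$ be a nonempty closed subset of the unit sphere of $\mathbb R^n$, and let $G\in\mathbb R^{n\times s}$ and $g\in\mathbb R^n$ have independent standard normal entries. Then

$$\mathbb E\min_{v\in T}\|G^{\mathsf T}v\|\ge\frac{s}{\sqrt{s+1}}-\mathbb E\max_{v\in T}g^{\mathsf T}v.\tag{3.1}$$

The second is the smoothness inequality of Ball, Carlen and Lieb [2]. For $p\ge2$ and matrices $X,Y$ of the same size,

$$\|X+Y\|_p^2+\|X-Y\|_p^2\le2\|X\|_p^2+2(p-1)\|Y\|_p^2.\tag{3.2}$$

Our first lemma applies the classical bound on random sections of a polytope to all rows of a matrix at once. Summing over the rows produces the absolute norm.

**Lemma 3.1** *Let $Z\in\mathbb R^{n\times n}$ and $\theta>0$. Let $G\in\mathbb R^{n\times s}$ have independent standard normal entries, where $s\ge1+8\Lambda/\theta^2$. With probability at least $1-\exp(-\Lambda/\theta^2)$, every matrix $D$ with $DZG=0$ satisfies*

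$$\|DZ\|_F\le\theta\,\|D\|_{\rm abs}\|Z\|_F.\tag{3.3}$$

*Proof* We may assume $Z\ne0$. Let $z_i^{\mathsf T}$ be the rows of $Z$, put $w_i=\|z_i\|$, and define

$$\mathcal K={\rm conv}\{\pm z_i/w_i:w_i>0\},\qquad T=\{v:\|v\|=1,\ \theta v\in\mathcal K\}.$$

We claim that, with the stated probability, $T$ does not meet the null space of $G^{\mathsf T}$. This is clear if $T$ is empty. Otherwise, since $\mathcal K$ is the convex hull of at most $2n$ unit vectors,

$$\mathbb E\max_{v\in T}g^{\mathsf T}v\le\sqrt{2\Lambda}/\theta.$$

Also $s/\sqrt{s+1}\ge\sqrt{s-1}\ge2\sqrt{2\Lambda}/\theta$. By (3.1), the random variable $\min_{v\in T}\|G^{\mathsf T}v\|$ has mean at least $\sqrt{2\Lambda}/\theta$. It is a 1-Lipschitz function of $G$, so by Gaussian concentration it vanishes with probability at most $\exp(-\Lambda/\theta^2)$. This proves the claim.

Suppose that $T$ misses the null space and that $DZG=0$. If $d^{\mathsf T}$ is a row of $D$, then $v=Z^{\mathsf T}d$ satisfies

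$$G^{\mathsf T}v=0\qquad\text{and}\qquad v=\sum_id_iz_i\in(|d|^{\mathsf T}w)\,\mathcal K.$$

If $\|v\|>\theta|d|^{\mathsf T}w$, then $v/\|v\|\in T$, which is impossible. Hence $\|v\|\le\theta|d|^{\mathsf T}w$. Squaring and summing over the rows gives

$$\|DZ\|_F\le\theta\,\big\||D|w\big\|\le\theta\|D\|_{\rm abs}\|w\|.$$

Since $\|w\|=\|Z\|_F$, this is (3.3). □

The event in Lemma 3.1 does not depend on $D$, so $D$ may be chosen after $G$ has been drawn. The next lemma turns (3.3) into descent for the Schatten norm.

**Lemma 3.2** *Let $E,D\in\mathbb R^{m\times n}$, let $p,q,\gamma$ be as in Fig. 1, and put $Z=(E^{\mathsf T}E)^q$. If $\|DZ\|_F\le\sigma\|Z\|_F$ for some $\sigma\ge0$, then*

$$\|(1-\gamma)E+\gamma D\|_p^2\le(1-\gamma)^2\|E\|_p^2+4\gamma\sigma\|E\|_p+(p-1)\gamma^2\|D\|_p^2.\tag{3.4}$$

*Proof* The case $E=0$ is immediate, so let $E\ne0$. Put $\psi(t)=\|(1-\gamma)E+tD\|_p^2$. By (3.2), the continuous function $\psi(t)-(p-1)t^2\|D\|_p^2$ is midpoint concave, and hence concave. It lies below its tangent at $t=0$, so it suffices to show that $\psi'(0)\le4\sigma\|E\|_p$.

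Differentiating $\|X\|_p^p={\rm tr}\,(X^{\mathsf T}X)^{2q+1}$ gives

$$\psi'(0)=2(1-\gamma)\|E\|_p^{2-p}\,{\rm tr}\big((DZ)^{\mathsf T}EZ\big).$$

Let $\sigma_1^2,\dots,\sigma_n^2$ be the eigenvalues of $E^{\mathsf T}E$. By Hölder's inequality and (2.1),

$$\|EZ\|_F^2=\sum_i\sigma_i^p=\|E\|_p^p,\qquad\|Z\|_F^2=\sum_i\sigma_i^{p-2}\le4\|E\|_p^{p-2}.$$

By the Cauchy–Schwarz inequality, the trace is at most $2\sigma\|E\|_p^{p-1}$. This gives the required bound on $\psi'(0)$. □

## 4 Convergence of the secant method

**Theorem 4.1** *There is an absolute constant $c_0$ with the following property. For every $A\in\mathbb R^{m\times n}$ and $\delta\in(0,1]$, ANS uses at most $c_0\Lambda^3/\delta^2$ products, and with high probability its output satisfies*

$$\|A-B\|\le\delta\,\|A\|_{\rm abs}.\tag{4.1}$$

*If $A\ge0$, the right side equals $\delta\|A\|$.*

*Proof* Condition on the iterations before iteration $k$, and apply Lemma 3.1 with $Z=Z_k:=(E_k^{\mathsf T}E_k)^q$ and $\theta=\theta_k$. We have

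$$\theta_k^{-2}=256(1-\gamma)^{-k}\ge256(1+\gamma k).$$

By (2.1), the probability that the conclusion of the lemma fails in some iteration is at most

$$\sum_{k\ge0}e^{-256\Lambda(1+\gamma k)}=\frac{(2n)^{-256}}{1-e^{-8\Lambda/p}}\le2(2n)^{-256}\le(2n)^{-100}.$$

Assume that it never fails. With $\alpha=\|A\|_{\rm abs}$, we show by induction that

$$\|E_k\|_p\le\delta_k\alpha.\tag{4.2}$$

For $k=0$, (1.5) and (2.1) give $\|A\|_p\le2\|A\|\le2\alpha$. Suppose that (4.2) holds for $k$, and put $\rho=\delta_k\alpha$ and $D=A-C_k$. Since $A$ is feasible in (1.4),

$$\|C_k-B_k\|_p+\delta_k\|C_k\|_{\rm abs}\le\|E_k\|_p+\delta_k\alpha\le2\rho.$$

The triangle inequality yields $\|D\|_p+\delta_k\|D\|_{\rm abs}\le4\rho$. In particular,

$$\|D\|_p\le4\rho\qquad\text{and}\qquad\theta_k\|D\|_{\rm abs}\le\rho/8.$$

The secant condition says that $DZ_kG_k=0$. By Lemma 3.1, the hypothesis of Lemma 3.2 holds with $\sigma=\rho/8$. Since $E_{k+1}=(1-\gamma)E_k+\gamma D$, we obtain

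$$
\begin{aligned}
\|E_{k+1}\|_p^2&\le\rho^2\big[(1-\gamma)^2+\gamma/2+16(p-1)\gamma^2\big]\\
&\le\rho^2\big[1-3\gamma/2+16p\gamma^2\big]=(1-\gamma)\rho^2.
\end{aligned}
$$

This completes the induction. At termination $\delta_k\le\delta$, and (4.1) follows from $\|E_k\|\le\|E_k\|_p$.

It remains to count products. Over the executed iterations, the numbers $\delta_k^{-2}$ grow geometrically with ratio $(1-\gamma)^{-1}$ and stay below $\delta^{-2}$. Their sum is at most $1/(\gamma\delta^2)$. Iteration $k$ uses $O(p\Lambda/\delta_k^2)$ products, so the total is $O(p^2\Lambda/\delta^2)=O(\Lambda^3/\delta^2)$. □

*Remark* If $A$ is symmetric, replacing $B$ by $(B+B^{\mathsf T})/2$ does not increase the error. We do this whenever ANS is applied to a Hessian.

## 5 Global complexity

We now show that, once $B$ is known, the number of further products is governed by the norm of the error rather than the norm of the matrix. The two iterations used for this are of known type. The first combines Tseng's splitting [24] with the changing metric of [5]. The second is an instance of the accelerated scheme of [20], used in a similar way in [17]. We include proofs in the form needed here.

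Let $h$ equal $P$ on $\Omega$ and $+\infty$ elsewhere. Throughout this section, $x_0\in\Omega$ is given, and there is a minimizer $x^*$ with $\|x_0-x^*\|\le R$.

**Lemma 5.1** *Suppose that $B$, $\alpha>0$ and $\delta\in(0,1]$ are known, with $\|A\|\le\alpha$ and $\|A-B\|\le\delta\alpha$. For each integer $k\ge1$, a deterministic method with $O(k+\log(1/\delta))$ products finds a feasible point $\bar x$ for (1.1) with*

$$f(\bar x)-f^*\le14L\delta^2\alpha^2R^2/k^2.$$

*Proof* Dividing $f$ by $L$, we may assume $L=1$. The conjugate $F^*$ is then 1-strongly convex. Put $E=A-B$, $\eta=\delta\alpha$, and

$$\mathcal L(x,v)=h(x)+v^{\mathsf T}Ax-F^*(v).$$

Define $t_0=\delta^2$, $a_j=\sqrt{t_j}$ and $t_{j+1}=t_j+a_j$. For $z=(x,v)$, let $\|z\|_{(j)}^2=\eta^2\|x\|^2+t_j\|v\|^2$.

Start from $z_0=(x_0,\nabla F(Ax_0))$. Given $z_j=(x_j,v_j)$, let $w_j=(\tilde x_j,\tilde v_j)$ be the saddle point of the strongly convex-concave function

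$$h(x)+v^{\mathsf T}Bx-F^*(v)+v_j^{\mathsf T}Ex+v^{\mathsf T}Ex_j+\frac{\eta^2\|x-x_j\|^2-t_j\|v-v_j\|^2}{2a_j}.$$

Two products make this function explicit. Two more give the vector $g_j$ with components

$$
\begin{aligned}
g_j^x&=\eta^2(x_j-\tilde x_j)/a_j+E^{\mathsf T}(\tilde v_j-v_j)\in\partial h(\tilde x_j)+A^{\mathsf T}\tilde v_j,\\
g_j^v&=t_j(v_j-\tilde v_j)/a_j-E(\tilde x_j-x_j)\in\partial F^*(\tilde v_j)-A\tilde x_j.
\end{aligned}
$$

The inclusions are the saddle point conditions. For $z=(x,v)\in\Omega\times{\rm dom}\,F^*$, they imply

$$\mathcal L(\tilde x_j,v)-\mathcal L(x,\tilde v_j)\le g_j^{\mathsf T}(w_j-z)-\tfrac12\|v-\tilde v_j\|^2.\tag{5.1}$$

Let $z_{j+1}$ be the unconstrained minimizer of the quadratic

$$\Psi_j(z)=a_jg_j^{\mathsf T}(z-w_j)+\tfrac{a_j}2\|v-\tilde v_j\|^2+\tfrac12\|z-z_j\|_{(j)}^2.$$

Substituting for $g_j$ gives

$$\Psi_j(z)\ge\tfrac12\|z-w_j\|_{(j)}^2+\tfrac12\|w_j-z_j\|_{(j)}^2+a_j\big[(\tilde v_j-v_j)^{\mathsf T}E(x-\tilde x_j)-(v-\tilde v_j)^{\mathsf T}E(\tilde x_j-x_j)\big].$$

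Since $a_j\|E\|\le\eta\sqrt{t_j}$, the last term has absolute value at most $\|z-w_j\|_{(j)}\|w_j-z_j\|_{(j)}$. Thus $\Psi_j\ge0$. Expanding $\Psi_j$ about its minimizer then gives $\Psi_j(z)\ge\frac12\|z-z_{j+1}\|_{(j+1)}^2$. Combining this with (5.1), we have

$$a_j\big[\mathcal L(\tilde x_j,v)-\mathcal L(x,\tilde v_j)\big]\le\tfrac12\|z-z_j\|_{(j)}^2-\tfrac12\|z-z_{j+1}\|_{(j+1)}^2.\tag{5.2}$$

Let $\bar x$ be the average of $\tilde x_0,\dots,\tilde x_{J-1}$ with weights $a_j$. Sum (5.2) with $x=x^*$ and $v=\nabla F(A\bar x)$. Since $\mathcal L(\bar x,v)=f(\bar x)$ and $\mathcal L(x^*,\tilde v_j)\le f^*$, convexity gives

$$(t_J-\delta^2)(f(\bar x)-f^*)\le\tfrac12\eta^2R^2+\tfrac12\delta^2\|v-v_0\|^2.$$

Put $v^*=\nabla F(Ax^*)$. Then $\|v^*-v_0\|\le\alpha R$. The smoothness of $F$ and the inclusion $-A^{\mathsf T}v^*\in\partial h(x^*)$ imply

$$\tfrac12\|v-v^*\|^2\le F(A\bar x)-F(Ax^*)-(v^*)^{\mathsf T}A(\bar x-x^*)\le f(\bar x)-f^*.$$

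Using $\frac12\|v-v_0\|^2\le\|v-v^*\|^2+\|v^*-v_0\|^2$, we conclude that

$$(t_J-3\delta^2)(f(\bar x)-f^*)\le\tfrac32\delta^2\alpha^2R^2.$$

If $t_j\le1$, then $t_{j+1}\ge2t_j$. If $t_j\ge1$, then $\sqrt{t_{j+1}}\ge\sqrt{t_j}+1/3$. For $J=\lceil2\log_2(1/\delta)\rceil+k+3$, it follows that $t_J\ge(2+k/3)^2\ge3+k^2/9$. This proves the lemma. □

**Lemma 5.2** *Suppose that a symmetric $B$ and a number $\eta>0$ are known, with $\|Q-B\|\le\eta$. For each integer $k\ge1$, a deterministic method with $2k$ products finds a feasible point $x_k$ for (1.2) with $f(x_k)-f^*\le4\eta R^2/k^2$.*

*Proof* Let $t_0=0$ and $z_0=x_0$. Define $a_j>0$ and $t_{j+1}$ by $2\eta a_j^2=t_j+a_j=t_{j+1}$, and set

$$
\begin{aligned}
y_j&=(t_jx_j+a_jz_j)/t_{j+1},\\
x_{j+1}&=\arg\min_x\big\{(Qy_j)^{\mathsf T}x+\tfrac12(x-y_j)^{\mathsf T}(B+2\eta I)(x-y_j)+h(x)\big\},\\
d_j&=x_{j+1}-y_j,\qquad g_j=(Q-B-2\eta I)d_j,\qquad z_{j+1}=z_j-a_jg_j.
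\end{aligned}
$$

The subproblem is strongly convex because $B+2\eta I\succeq\eta I$. Its optimality condition gives $g_j\in Qx_{j+1}+\partial h(x_{j+1})$. For $V_j=t_j(f(x_j)-f^*)+\frac12\|z_j-x^*\|^2$, the subgradient inequalities at $x_j$ and $x^*$ yield

$$V_{j+1}-V_j\le t_{j+1}g_j^{\mathsf T}d_j+\tfrac12a_j^2\|g_j\|^2=\frac{t_{j+1}}{4\eta}\big(\|(Q-B)d_j\|^2-4\eta^2\|d_j\|^2\big)\le0.$$

Hence $f(x_k)-f^*\le R^2/(2t_k)$. Finally, $\sqrt{t_{j+1}}-\sqrt{t_j}\ge a_j/(2\sqrt{t_{j+1}})=(8\eta)^{-1/2}$, so $t_k\ge k^2/(8\eta)$. □

With $B=0$, these lemmas give the classical bounds with exponent $1/2$. We now balance their cost against the cost of ANS.

**Theorem 5.3** *Suppose that $L$, $R$, and a positive upper bound $\alpha$ for $\|A\|_{\rm abs}$ or $\|Q\|_{\rm abs}$ are known. With high probability, a feasible point with $f(x)-f^*\le\epsilon$ is found with the following number of products:*

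(a) *$O(K^{1/3}\Lambda)$ for (1.1), where $K=\max\{1,L\alpha^2R^2/\epsilon\}$;*

(b) *$O(K^{2/5}\Lambda^{3/5})$ for (1.2), where $K=\max\{1,\alpha R^2/\epsilon\}$.*

*Proof* For (a), let $\delta=\min\{1,\Lambda K^{-1/6}\}$. If $\delta=1$, take $B=0$. Otherwise compute $B$ by ANS, at a cost of at most $c_0\Lambda K^{1/3}$ products. Apply Lemma 5.1 with $k=\lceil4\delta\sqrt K\rceil$. Both $k$ and $\log(1/\delta)$ are $O(K^{1/3}\Lambda)$.

For (b), proceed in the same way with $\delta=\min\{1,\Lambda^{6/5}K^{-1/5}\}$. Apply Lemma 5.2 with $\eta=\delta\alpha$ and $k=\lceil2\sqrt{\delta K}\rceil$. Each stage costs $O(K^{2/5}\Lambda^{3/5})$ products. □

**Corollary 5.4** *Let $L$ and $\alpha$ be as in Theorem 5.3. Suppose that $f(x)-f^*\ge\frac\mu2{\rm dist}(x,X^*)^2$ on $\Omega$, where $X^*$ is the solution set and $\mu>0$ is known. With high probability, the error $f(x_0)-f^*$ is reduced by a factor $\epsilon\in(0,1/2]$ with*

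(a) *$O(\kappa^{1/3}\Lambda\log(1/\epsilon))$ products for (1.1), where $\kappa=\max\{1,L\alpha^2/\mu\}$;*

(b) *$O(\kappa^{2/5}\Lambda^{3/5}\log(1/\epsilon))$ products for (1.2), where $\kappa=\max\{1,\alpha/\mu\}$.*

*Proof* The method of Theorem 5.3 uses $R$ and the tolerance only through $K$. Since we may take $R^2=2(f(x_0)-f^*)/\mu$, the choice $K=4\kappa$ halves the error. Repeat this $\lceil\log_2(1/\epsilon)\rceil$ times with the same $B$. □

For least squares with $A\ge0$ of full column rank, or for a quadratic program with a positive definite $Q\ge0$, (1.5) shows that $\kappa$ can be taken to be the ordinary condition number of the Hessian.

## 6 Local convergence

For a general smooth objective on $\Omega$, we can approximate the Hessian at the starting point by ANS and then iterate

$$x_{j+1}=\arg\min\big\{\nabla f(x_j)^{\mathsf T}(x-x_j)+\tfrac12(x-x_j)^{\mathsf T}B(x-x_j):x\in\Omega\big\}.\tag{6.1}$$

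The explicit superlinear bounds for classical quasi-Newton methods in [23] contain a factor $n$. In the next result, the dimension enters the rate only through $\Lambda$ and the absolute norm.

**Theorem 6.1** *Let $x^*$ be a stationary point of $f$ on $\Omega$, and let $f$ be twice continuously differentiable near $x^*$. Suppose that $\nabla^2f(x^*)\succeq\mu I$ with $\mu>0$ and that $\|\nabla^2f(x^*)\|_{\rm abs}\le\kappa\mu$. Put $k_0=128c_0\kappa^2\Lambda^3$.*

*For each even $k\ge k_0$, there is a neighborhood of $x^*$ with the following property. From any feasible $x_0$ in it, at most $k/2$ products with $\nabla^2f(x_0)$ and $k/2$ gradient evaluations give, with high probability, a feasible $x$ with*

$$\|x-x^*\|\le(k_0/k)^{k/4}\|x_0-x^*\|.$$

*If $f$ is quadratic, $x_0$ may be any point of $\Omega$.*

*Proof* Let $\delta=(2c_0\Lambda^3/k)^{1/2}$ and $\eta=\delta\kappa\mu$, so that $8\eta/\mu=(k_0/k)^{1/2}\le1$. Choose a ball about $x^*$ on which

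$$\|\nabla^2f(x)-\nabla^2f(x^*)\|\le\eta\qquad\text{and}\qquad\|\nabla^2f(x)\|_{\rm abs}\le2\kappa\mu.$$

Every ball has this property when $f$ is quadratic. By Theorem 4.1, at most $k/2$ products give, with high probability, a symmetric $B$ with $\|B-\nabla^2f(x_0)\|\le2\eta$. Hence $\|B-\nabla^2f(x)\|\le4\eta$ on the ball, and $B\succeq(\mu/2)I$.

Suppose that $x_j$ lies in the ball. Put $e_j=x_j-x^*$, and let $H_j$ be the mean of the Hessian over the segment from $x^*$ to $x_j$. Adding the variational inequalities for $x_{j+1}$ and $x^*$ gives

$$e_{j+1}^{\mathsf T}Be_{j+1}\le e_{j+1}^{\mathsf T}(B-H_j)e_j.$$

Thus $\|e_{j+1}\|\le(8\eta/\mu)\|e_j\|$. The iterates stay in the ball, and $k/2$ steps of (6.1) give the result. □

Strict complementarity is not required, although the full Hessian is assumed positive definite.

## 7 Emission tomography

For (1.6), a diagonal scaling removes the norm of $A$ from the bound. The scaling is the separable majorization familiar from De Pierro's work [9].

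**Theorem 7.1** *Let $A\ge0$, $b\ge0$, $r\ge0$ and $0\le l<u<\infty$, and suppose that $\tau:=Al+r>0$. Let $P$ be convex and continuous on $\Omega$, and let $\Gamma>0$ satisfy*

$$\Gamma\ge\sum_jb_j\big([A(u-l)]_j/\tau_j\big)^2.$$

*For $0<\epsilon\le\Gamma$, the function (1.6) can be minimized over $\Omega$ within $\epsilon$, with high probability, using $O((\Gamma/\epsilon)^{1/3}\Lambda)$ products.*

*Proof* Put $w=u-l$ and $\beta_j=b_j/\tau_j^2$, and let $D$ be the diagonal matrix with entries

$$D_{ii}=\frac{[A^{\mathsf T}(\beta\circ Aw)]_i}{w_i}+\frac{\Gamma}{nw_i^2}.$$

Four products determine $\tau$, $D$ and $A^{\mathsf T}\mathbf 1$. By the Cauchy–Schwarz inequality, for every $d$,

$$\sum_j\beta_j[Ad]_j^2\le\sum_j\beta_j[Aw]_j\sum_iA_{ji}d_i^2/w_i\le d^{\mathsf T}Dd.$$

Hence the nonnegative matrix $\bar A={\rm diag}(\beta)^{1/2}AD^{-1/2}$ satisfies $\|\bar A\|_{\rm abs}=\|\bar A\|\le1$.

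In the variable $\xi=D^{1/2}(x-l)$, the feasible set is a box that contains the origin and on which $\|\xi\|^2\le w^{\mathsf T}Dw\le2\Gamma$. Up to a constant, the logarithmic part of (1.6) is $F(\bar A\xi)$, where

$$F(y)=-\sum_{j:\,b_j>0}b_j\log\big(1+y_j/\sqrt{b_j}\big),\qquad y\ge0.$$

Extend each term to $y_j<0$ by its tangent at zero. The extension is convex with a 1-Lipschitz gradient. The linear part of (1.6) is known and can be included in $P$. Theorem 5.3(a) now applies with $L=\alpha=1$ and $R^2=2\Gamma$. □

If $u\le\rho l$, we may take $\Gamma=(\rho-1)^2\sum_jb_j$. For fixed $\rho$, an error of $\epsilon$ per detected count then costs $O(\epsilon^{-1/3}\Lambda)$ products, uniformly in $A$, $b$ and $P$. The theorem does not cover boxes on which a mean count $[Ax+r]_j$ can vanish.

## 8 Lower bounds

We consider four tasks, each with a nonnegative matrix.

- **APP:** Find $B$ with $\|A-B\|\le\delta\|A\|$.
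- **LS:** For $f(x)=\frac12\|Ax-b\|^2$ on $\mathbb R^n$ with ${\rm cond}(A^{\mathsf T}A)\le\kappa$, find $x$ with $f(x)-f^*\le\frac12(f(0)-f^*)$.
- **QP:** Do the same for $f(x)=\frac12x^{\mathsf T}Qx-b^{\mathsf T}x$, where $Q$ is positive definite and ${\rm cond}(Q)\le\kappa$.
- **PET:** Minimize (1.6) over $[\frac12,\frac32]^n$ within $\epsilon n$, where $A$ is doubly stochastic, $b=\mathbf 1$, $r=0$, and $P$ is a convex quadratic.

The algorithm may be told the norm of the matrix and, in LS and QP, the condition number.

**Theorem 8.1** *There is a constant $c>0$ such that the following hold for all sufficiently large $\kappa$, $1/\epsilon$ and $1/\delta$.*

(a) *A randomized algorithm that succeeds with probability at least $2/3$ on every instance needs, in the worst case, at least*

$$\frac{c}{\delta^2\log(1/\delta)},\qquad c\Big(\frac{\kappa}{\log\kappa}\Big)^{1/3},\qquad c\Big(\frac{\kappa^2}{\log\kappa}\Big)^{1/5},\qquad\frac{c}{(\epsilon\log^2(1/\epsilon))^{1/3}}$$

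*products for APP, LS, QP and PET, respectively.*

(b) *A deterministic algorithm needs at least $c\sqrt\kappa$ products for LS and QP, and at least $c/\sqrt\epsilon$ products for PET.*

*These bounds hold on instances with $n$ at most $\delta^{-2}$, $\kappa$ or $1/\epsilon$, as appropriate. Moreover, for every even $n$ and every $\delta<1/2$, a deterministic algorithm for APP needs at least $n/2$ products.*

Since $n$ is polynomial in the parameters, the factors of $\Lambda$ in our upper bounds are logarithmic on these instances. The proof uses two lemmas. The first embeds a quadratic with a signed matrix into the three optimization tasks.

**Lemma 8.2** *Let $W,M\in\mathbb R^{n\times n}$ satisfy $W^{\mathsf T}M=0$, and suppose that $W+M$ is nonnegative with all row and column sums equal to $\nu>0$. For $g\in\mathbb R^n$ and $\mu>0$, define*

$$\varphi(d)=\tfrac12\|Md\|^2+\tfrac\mu2\|d\|^2-g^{\mathsf T}d.$$

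*Suppose that for some $\Delta,\chi>0$ there is a vector $d^\circ$ with*

$$Wd^\circ=Md^\circ=0,\qquad\varphi(d^\circ)\le-2\Delta,\qquad\max_i|d_i^\circ|\le\chi.\tag{8.1}$$

*Then there are instances of*

(i) *LS and QP with $\kappa=1+\nu^2/\mu$,*

(ii) *QP with $\kappa=1+2\nu/\mu$, provided $W=W^{\mathsf T}\succeq0$ and $M^{\mathsf T}M=M+M^{\mathsf T}$,*

(iii) *PET with $\epsilon=\Delta/(9n\nu^2\chi^2)$,*

*for which every successful output $x$ gives $\varphi(d)\le-\Delta$. Here $d=x$ in (i) and (ii), and $d=2\chi(x-\mathbf 1)$ in (iii). The data other than the matrix depend only on $g,\mu,\nu,\chi$. If $W$ is known, each product can be simulated by at most two products with $M$ or $M^{\mathsf T}$.*

*Proof* For LS in (i), take

$$A=\begin{pmatrix}W+M\\\sqrt\mu\,I\end{pmatrix},\qquad b=\begin{pmatrix}0\\g/\sqrt\mu\end{pmatrix}.$$

For QP in (i), take $Q=A^{\mathsf T}A$ and $b=g$. For (ii), take $b=g$ and

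$$Q=(W+M)+(W+M)^{\mathsf T}+\mu I=2W+M^{\mathsf T}M+\mu I.$$

These matrices are nonnegative. They have the stated condition numbers because $W+M$ is singular and attains its norm $\nu$ at $\mathbf 1$. In each case $f(x)-f(0)\ge\varphi(x)$, with equality at $d^\circ$. A successful output therefore satisfies $\varphi(x)\le\frac12(f^*-f(0))\le-\Delta$.

For (iii), let $A=(W+M)/\nu$ and $\omega=1/(9\nu^2\chi^2)$, and set

$$P(x)=\omega\big(\tfrac\mu2\|d\|^2-g^{\mathsf T}d\big),\qquad d=2\chi(x-\mathbf 1).$$

For feasible $x$, the entries of $Ax$ lie in $[\frac12,\frac32]$, where $y-1-\log y\ge\frac29(y-1)^2$. Also $\|Ax-\mathbf 1\|\ge\|Md\|/(2\nu\chi)$. Hence $f(x)-f(\mathbf 1)\ge\omega\varphi(d)$. Equality holds at the feasible point with $d=d^\circ$. An error of at most $\epsilon n=\omega\Delta$ thus gives $\varphi(d)\le-\Delta$. □

As in [4], the randomized bound rests on the difficulty of detecting a small singular value. Here the singular value is hidden in the sign of a determinant.

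Let $N\ge2$ be even, $n=N+1$, $\Pi=\mathbf 1\mathbf 1^{\mathsf T}/n$, and $\mathcal H=\mathbf 1^\perp$. Let $U$ be Haar distributed on the orthogonal group of $\mathcal H$, and extend it by $U\mathbf 1=0$. Put

$$M=I-\Pi-U,\qquad\mu=(320N)^{-2},\qquad\Delta=1/(64\mu).\tag{8.2}$$

Let $g$ be a standard normal vector in $\mathcal H$, independent of $U$.

We use one consequence of the Weyl integration formula [19, Chap. 3]. For a Haar matrix in $SO(N)$ with $N$ even, the $N/2$ eigenangles in $[0,\pi]$ have intensity

$$\frac1\pi+\frac2\pi\sum_{j=1}^{N/2-1}\cos^2(j\vartheta)\le\frac N\pi.\tag{8.3}$$

**Lemma 8.3** *Suppose that a randomized algorithm knows $g$, makes at most $N-2$ products with $M$ or $M^{\mathsf T}$, and returns $d$. Then*

$$\Pr\big(\varphi(d)\le-\Delta\ \big|\ \det U|_{\mathcal H}=-1\big)\le1/10.$$

*Proof* Fix $g$ and the random choices of the algorithm. Each product is equivalent to learning one pair $(v,Uv)$ with $v\in\mathcal H$; a product $U^{\mathsf T}w$ with $w\in\mathcal H$ gives the pair $(U^{\mathsf T}w,w)$. Let $V$ be the span of the first components of these pairs.

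Given the answers, $U$ is uniform among the orthogonal maps with the known restriction to $V$. This follows by induction. For a query $Uv$, right multiplication by the orthogonal maps fixing $V$ and $v$ pointwise preserves the current distribution and the answer, and it acts transitively on the maps consistent with that answer. For a query $U^{\mathsf T}w$, the same holds for left multiplication by the maps fixing $UV$ and $w$ pointwise.

After at most $N-1$ products, $V\ne\mathcal H$. Right multiplication by a reflection fixing $V$ then preserves the conditional distribution and reverses the determinant. So the determinant is independent of everything the algorithm has seen.

One extra product determines $\varphi(d)$. Hence $\varphi(d)$ is independent of the determinant, and we may bound the probability given that the determinant is $+1$. In that case each eigenangle $\vartheta$ contributes two eigenvalues $2-2\cos\vartheta$ to $M^{\mathsf T}M$ on $\mathcal H$. By (8.3),

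$$\mathbb E\,(-\min\varphi)=\tfrac12\mathbb E\,g^{\mathsf T}(M^{\mathsf T}M+\mu I)^{-1}g\le\frac N\pi\int_0^\pi\frac{d\vartheta}{2+\mu-2\cos\vartheta}=\frac{N}{\sqrt{4\mu+\mu^2}}\le\frac N{2\sqrt\mu}.$$

Markov's inequality bounds the probability by $32N\sqrt\mu=1/10$. □

*Proof of Theorem 8.1* (a) Use (8.2) with $N\ge400$, and put

$$\nu=4\sqrt{n\log n},\qquad W=\nu\Pi,\qquad\chi=\nu/(4\mu n).$$

Then $W^{\mathsf T}M=0$ and $M^{\mathsf T}M=M+M^{\mathsf T}$, and the row and column sums of $W+M$ equal $\nu$.

Condition on $\det U|_{\mathcal H}=-1$. Since $N$ is even, $U$ has the eigenvalue 1. Choose $\xi$ uniformly from the unit sphere of this eigenspace. By conjugation invariance, $\xi$ is uniform on the unit sphere of $\mathcal H$, and it is independent of $g$.

Each entry of $U$ or $\xi$ is the inner product of a uniform unit vector in $\mathcal H$ with a fixed vector of norm at most one. By the spherical cap bound, it exceeds $t=(\nu-1)/n$ in absolute value with probability at most $2e^{-Nt^2/2}\le2n^{-3}$. With probability at least $0.99$, we therefore have both $W+M\ge0$ and $\max_i|\xi_i|\le\nu/n$.

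Also $|g^{\mathsf T}\xi|\ge1/4$ with probability at least $0.8$. When all these events occur, the vector $d^\circ={\rm sign}(g^{\mathsf T}\xi)\,\xi/(4\mu)$ satisfies (8.1), because

$$\varphi(d^\circ)=\frac1{32\mu}-\frac{|g^{\mathsf T}\xi|}{4\mu}\le-\frac1{32\mu}=-2\Delta.$$

Suppose that an algorithm solves one of the tasks in Lemma 8.2 with at most $(N-2)/2$ products. Run it on the instance built from $M$, stopping it at this budget if the instance is not admissible. It yields $\varphi(d)\le-\Delta$ with probability at least $\frac23(0.99)-0.2>1/10$. This contradicts Lemma 8.3.

The parameters of these instances are

$$
\begin{aligned}
\text{LS:}&\quad1+\nu^2/\mu=O(N^3\log N),\\
\text{QP:}&\quad1+2\nu/\mu=O(N^{5/2}\log^{1/2}N),\\
\text{PET:}&\quad9n\nu^2\chi^2/\Delta=36\nu^4/(\mu n)=O(N^3\log^2N).
\end{aligned}
$$

Taking the largest even $N$ for which the parameter is at most $\kappa$, or $1/\epsilon$, gives the three optimization bounds.

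For APP, let $A=W+M$, without conditioning on the determinant. With probability at least $0.99$, this matrix is nonnegative and has norm $\nu$. After $N-1$ products, the reflection in the proof of Lemma 8.3 pairs equally likely matrices at distance 2. Hence $\|A-B\|<1$ has probability at most $1/2$. Since $\frac23(0.99)>1/2$, at least $N$ products are needed when $\delta\nu<1$. This gives the first bound.

(b) We adapt the classical chain construction [21,22] so that the matrix is nonnegative. The following observation is used repeatedly.

(F) Given at most $N$ vectors in $\mathbb R^{2N}$, there is a unit vector orthogonal to them whose entries are at most $N^{-1/2}$ in absolute value.

Indeed, a vertex of the intersection of $[-1,1]^{2N}$ with their orthogonal complement has at least $N$ entries equal to $\pm1$. Normalizing it proves (F).

Let $N\ge2$ and $n=2N^2$, and divide the coordinates into $N$ blocks of size $2N$. We will choose unit vectors $\xi_1,\dots,\xi_N$, where $\xi_i$ is supported on block $i$, is orthogonal to $\mathbf 1$, and has entries at most $N^{-1/2}$ in absolute value. Put

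$$M=\sum_{i=1}^{N-1}\xi_i(\xi_i-\xi_{i+1})^{\mathsf T},\qquad g=\xi_1,\qquad\mu=\frac1{2N^2}.$$

Let $W$ have entries $1/N$ in the blocks $(i,i)$ and $(i,i+1)$, with indices modulo $N$, and zeros elsewhere. The hypotheses of Lemma 8.2 hold with

$$\nu=4,\qquad d^\circ=2N\sum_i\xi_i,\qquad\Delta=N/2,\qquad\chi=2\sqrt N.$$

Consider a deterministic algorithm that makes $N-2$ products with $M$ or $M^{\mathsf T}$, at vectors $w_1,\dots,w_{N-2}$, and returns $d=w_{N-1}$. Fix $\xi_1$ in advance. After $w_j$ is announced, use (F) to choose $\xi_{j+1}$ orthogonal to $\mathbf 1,w_1,\dots,w_j$. Every $\xi_i$ with $i>j$ will be orthogonal to $w_j$, so $Mw_j$ and $M^{\mathsf T}w_j$ depend only on $\xi_1,\dots,\xi_{j+1}$. The answers are therefore consistent with the final matrix.

Since $\xi_N^{\mathsf T}d=0$,

$$g^{\mathsf T}d=\sum_{i<N}(\xi_i-\xi_{i+1})^{\mathsf T}d\le\sqrt{N-1}\,\|Md\|.$$

Thus $\varphi(d)\ge-(N-1)/2>-\Delta$. By Lemma 8.2, more than $(N-2)/2$ products are needed when $\kappa\ge1+32N^2$, or when $1/\epsilon\ge2304N^2$. This proves (b).

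Finally, let $n=2N$, and answer fewer than $N$ queries for APP as if $A=\Pi$. By (F), choose $\xi$ orthogonal to $\mathbf 1$ and to all the queries. The matrices $\Pi\pm\frac12\xi\xi^{\mathsf T}$ are nonnegative, have norm one, and agree with every answer. They are at distance one from each other, so no output is within $\delta<1/2$ of both. □

## 9 Conclusions

We have shown that a damped least-change secant method approximates any matrix to spectral error $\delta\|A\|_{\rm abs}$, with high probability, from $O(\delta^{-2}\log^32n)$ products. For nonnegative matrices, this lowers the dependence of the product count on the condition number from $\kappa^{1/2}$ to $\kappa^{1/3}$ in box-constrained least squares, and to $\kappa^{2/5}$ in box-constrained quadratic programming. For PET on a bounded box with positive mean counts, it lowers $\epsilon^{-1/2}$ to $\epsilon^{-1/3}$. By Theorem 8.1, these exponents are optimal and no deterministic method attains them. In particular, the conjugate gradient method does not have the optimal worst-case product count on nonnegative positive definite matrices.

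These results measure information rather than running time. ANS stores a dense matrix, solves a large convex program in each iteration, and has large constants; we have not tested it numerically. We also do not know whether the exponent $1/3$ holds for (1.6) on the whole nonnegative orthant with a constant independent of the data.
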